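# The sharp range of V-proximal calculus in p-uniformly smooth and q-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The V-Moreau envelope and the generalized $(f,\lambda)$-projection produce V-proximal subgradients, which are meant to replace in Banach spaces the proximal subgradients of Hilbert space theory. We determine which power types of smoothness and convexity guarantee that they do so. Let $1<p\le 2\le q<\infty$. The fuzzy and exact sum rules with one locally Lipschitz summand, and the proximal normal formula, hold in every $p$-uniformly smooth and $q$-uniformly convex Banach space if and only if $q\le p^2$ and $q<4$. For spaces isomorphic to a Hilbert space, the exact condition is $q\le 2p$ and $q<4$. In particular, these rules fail for arbitrarily small 2-uniformly smooth and 4-uniformly convex perturbations of the norm of $L^2[0,1]$. They also fail for a uniformly smooth and uniformly convex norm on $\mathbb R^4$.

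**Keywords:** V-proximal subdifferential; generalized $(f,\lambda)$-projection; proximal normal formula; sum rule; uniform convexity; uniform smoothness; Markov chains

**Mathematics Subject Classification:** 49J52, 49J53, 46B20

## 1. Introduction and preliminaries

Throughout, $X$ is a real Banach space, and $\mathbb B$, $\mathbb B_*$ are the closed unit balls of $X$ and $X^*$. We write $\delta_X$ and $\rho_X$ for the moduli of convexity and smoothness. For $1<p\le2\le q<\infty$, the space is *$q$-uniformly convex* if $\delta_X(\epsilon)\ge c\epsilon^q$, and *$p$-uniformly smooth* if $\rho_X(t)\le Ct^p$. The conjugate exponent of $p$ is $p'$, and the dual of a norm $N$ is $N_*$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.1.** *Let $X$ be uniformly smooth, and let $J$ be its normalized duality mapping, that is, the derivative of $\frac12\|\cdot\|^2$. Put*
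$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
*Given a closed set $S$, a function $f$ and $\lambda>0$, the V-Moreau envelope is*
$$e^V_{\lambda,S}f(x^*)=\inf_{x\in S}\Big\{f(x)+\frac1{2\lambda}V(x^*,x)\Big\}.$$
*The set of minimizers is the generalized $(f,\lambda)$-projection $\pi_S^{f,\lambda}(x^*)$.*

These objects extend Alber's generalized projection [1] and were studied by Bounkhel in [10, 11]. The next proposition collects the standard facts of geometry that we use (see [5, 18, 22] and [11, Proposition 1.1]).

**Proposition 1.1.**

1) *We have $\rho_X(t)=\sup_{0\le\epsilon\le2}\{t\epsilon/2-\delta_{X^*}(\epsilon)\}$. A norm is $p$-uniformly smooth if and only if its dual is $p'$-uniformly convex.*

2) *$X$ is $q$-uniformly convex if and only if, for some $c>0$,*
$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2,\quad\forall x,y\in X.\tag{1.1}$$

3) *If $X$ is $p$-uniformly smooth, then on each bounded set $J$ is $(p-1)$-Hölder continuous and*
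$$c\|Jy-Jx\|^{p'}\le V(Jx,y)\le C\|y-x\|^p .$$
*If $X$ is also $q$-uniformly convex, then $V(Jx,y)\ge c\|y-x\|^q$ on each bounded set.*

4) *For $1<p\le r\le2$, the space $L^p$ is $p$-uniformly smooth and 2-uniformly convex, and it contains $L^r$ isometrically.*

**Definition 1.2.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$.*

1) *The V-proximal subdifferential $\partial^\pi f(x)$, introduced in [12], consists of those $x^*$ for which there are $\sigma,\delta>0$ with*
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\sigma V(Jx,y),\quad\forall y\in x+\delta\mathbb B.\tag{1.2}$$
*Replacing $\sigma V(Jx,y)$ by $o(\|y-x\|)$ gives the Fréchet subdifferential $\partial^Ff(x)$, which contains $\partial^\pi f(x)$.*

2) *The set $\partial^{L\pi}f(x)$ consists of the weak limits of sequences $x_n^*\in\partial^\pi f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. The same construction with $\partial^F$ gives the limiting subdifferential $\partial^Lf(x)$.*

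3) *Applied to the indicator function $\psi_S$ of a closed set, these definitions give the cones $N^\pi$, $N^F$, $N^{L\pi}$ and $N^L$. The Clarke normal cone is denoted by $N^C$.*

To serve as a first-order theory, V-proximal analysis needs the following rules. They are required for all l.s.c. $g:X\to\mathbb R\cup\{\infty\}$, all locally Lipschitz $f:X\to\mathbb R$ and all closed sets $S$, at points of $\operatorname{dom}g$ or $S$.

- **(V1)** If $x^*\in\partial^Fg(x)$, there are $x_n^*\in\partial^\pi g(x_n)$ with $x_n\to x$, $g(x_n)\to g(x)$ and $\|x_n^*-x^*\|\to0$.
- **(V2)** (Fuzzy sum rule.) If $x$ is a local minimizer of $f+g$ and $\epsilon>0$, there are $y,z\in x+\epsilon\mathbb B$ with $|g(z)-g(x)|\le\epsilon$ and $0\in\partial^\pi f(y)+\partial^\pi g(z)+\epsilon\mathbb B_*$.
- **(V3)** (Exact sum rule.) $\partial^{L\pi}(f+g)(x)\subset\partial^{L\pi}f(x)+\partial^{L\pi}g(x)$.
- **(V4)** $N^{L\pi}(S;x)=N^L(S;x)$.
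- **(V5)** (Proximal normal formula.) $N^C(S;x)=\overline{\operatorname{co}}\,N^{L\pi}(S;x)$.
- **(V6)** If $x\in\pi_S^{f,\lambda}(x^*)$, then $x^*\in Jx+\lambda\partial^{L\pi}f(x)+N^{L\pi}(S;x)$.

Earlier work on these rules falls into three cases.

**Case 1.** In a Hilbert space, $V(Jx,y)=\|y-x\|^2$, and all six rules are classical [15]. For normals defined by the *metric* projection, the proximal normal formula extends to smooth reflexive spaces with the Kadec property [7], with no condition on power types.

**Case 2.** In $p$-uniformly smooth and $q$-uniformly convex spaces, Bounkhel and Al-Yusof [12] proved that V-proximal subgradients exist on a dense subset of the domain. The fuzzy sum rule and the identification of the limiting constructions are treated in [9] under additional assumptions on the space. The fuzzy sum rule in classical spaces, such as Lebesgue and Sobolev spaces, is the subject of [14]. The cone $N^\pi$ also underlies the theory of V-prox-regular sets [13].

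**Case 3.** In $\mathbb R^n$, inequality (1.2) with a general Bregman distance defines the relatively proximal subgradients of Laude, Ochs and Cremers [17]. They compare these with the classical ones for $C^2$ kernels. A global variant is studied in [21].

To our knowledge, neither the range of exponents that guarantees these rules nor a uniformly smooth and uniformly convex space in which they fail was known. Our main result determines this range, including its endpoints.

**Theorem 1.1.** *Let $1<p\le r\le2\le q<\infty$, and consider the condition*
$$q\le pr\quad\text{and}\quad q<4.\tag{1.3}$$

1) *If (1.3) holds, then (V1)–(V6) hold in every $p$-uniformly smooth and $q$-uniformly convex Banach space that admits an equivalent $r$-uniformly smooth norm.*

2) *If (1.3) fails, then $L^r[0,1]$ has equivalent norms, arbitrarily close to the usual one, which are $p$-uniformly smooth and $q$-uniformly convex and for which each of (V1)–(V6) fails.*

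In Part 1), $V$ is computed from the given norm, and the $r$-uniformly smooth norm is only auxiliary. Taking $r=p$ gives the exact condition $q\le p^2$, $q<4$ for the class of all $p$-uniformly smooth and $q$-uniformly convex spaces. Taking $r=2$ gives the exact condition $q\le2p$, $q<4$ for those isomorphic to a Hilbert space.

Rule (V6) is Lemma 3.1 of [11], in the form in which it is used there. That lemma is stated for all reflexive spaces, and Part 2) shows that it needs a further hypothesis. Our sets are not claimed to be V-prox-regular, so they do not contradict the Hölder continuity result [11, Theorem 3.3].

Section 2 proves Part 1). Section 3 proves Part 2) and gives the example in $\mathbb R^4$.

## 2. Main results on the validity of V-proximal calculus

In this section, $X$ is $p$-uniformly smooth and $q$-uniformly convex, $p\le r\le2$, and (1.3) holds. For a differentiable function $\varphi$, we write
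$$D_\varphi(x,y)=\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle .$$
Thus $V(Jx,y)=D_\Phi(x,y)$, where $\Phi=\|\cdot\|^2$.

In general $D_\varphi$ is not bounded by a multiple of $D_\Phi$, even for very smooth $\varphi$. We shall obtain such a bound after perturbing $\varphi$ by a function with small Lipschitz constant. We first prove the dual statement. The use of Markov chains for this purpose is in the spirit of Ball's work on Lipschitz extension [4].

**Definition 2.1.** *A circulation on a finite set $F\subset X$ is a function $\nu:F\times F\to[0,\infty)$ such that $\sum_y\nu(x,y)=\sum_y\nu(y,x)$ for all $x\in F$. We put*
$$m_\nu(x)=\sum_y\nu(x,y)(y-x),\qquad\beta(\nu)=\sum_x\|m_\nu(x)\|,\qquad\nu(D_\varphi)=\sum_{x,y}\nu(x,y)D_\varphi(x,y).$$

The values of $\varphi$ cancel in the last sum, so
$$\nu(D_\varphi)=-\sum_x\langle\varphi'(x),m_\nu(x)\rangle.\tag{2.1}$$

**Proposition 2.1.** *Let $B$ be a closed ball, and let $\varphi:X\to\mathbb R$ be a $C^1$ function whose derivative is $(r-1)$-Hölder continuous on $B$. For every $\delta>0$ there is $\sigma>0$ such that*
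$$\nu(D_\varphi)\le\delta\beta(\nu)+\sigma\,\nu(D_\Phi)\tag{2.2}$$
*for every circulation $\nu$ on every finite subset $F$ of $B$.*

*Proof.* Let $L>0$ bound $\|\varphi'\|$ on $B$. By (2.1), $\nu(D_\varphi)\le L\beta(\nu)$. This settles the case $\beta(\nu)=0$, so by homogeneity we assume $\beta(\nu)=1$. Put
$$\gamma=\nu(D_\varphi),\qquad\eta=\nu(D_\Phi).$$
It suffices to find $\eta_0>0$, independent of $F$ and $\nu$, such that $\eta\le\eta_0$ implies $\gamma\le\delta$. Indeed, (2.2) then holds with $\sigma=L/\eta_0$. All constants below are independent of $F$ and $\nu$.

**Step 1. A stationary Markov chain.** Define a probability measure and a Markov generator on $F$ by
$$\mu(x)=\frac12\Big(\|m_\nu(x)\|+\frac1{|F|}\Big),\qquad Qg(x)=\frac1{\mu(x)}\sum_y\nu(x,y)\big(g(y)-g(x)\big).$$
Since $\nu$ is a circulation, $\sum_x\mu(x)Qg(x)=0$ for every $g$. Hence $\mu$ is invariant for the stochastic matrices $P_t=e^{tQ}$. In particular, $P_t$ is a contraction of $L^q(\mu;X)$, whose norm we denote by $\|\cdot\|_q$. Let $(Z_t)$ be the corresponding chain with initial law $\mu$.

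Let $\iota:F\to X$ be the inclusion and put $b=Q\iota=m_\nu/\mu$. Then $\|b(x)\|\le2$ for all $x$. For $\xi:F\to X^*$ and $g:F\to X$, write $[\xi,g]=\sum_x\mu(x)\langle\xi(x),g(x)\rangle$. Stationarity gives
$$-[\xi,(P_t-I)g]=\mathbb E\langle\xi(Z_t)-\xi(Z_0),g(Z_t)\rangle.\tag{2.3}$$
For $\chi\in\{\varphi,\Phi\}$, it also gives
$$A_\chi(t):=\mathbb E\,D_\chi(Z_0,Z_t)=-[\chi',(P_t-I)\iota].$$
Differentiating and using (2.1), we obtain
$$A_\chi'(t)=\nu(D_\chi)-[\chi',(P_t-I)b].\tag{2.4}$$
Write $A=A_\Phi$. By Part 3) of Proposition 1.1,
$$\mathbb E\|Z_t-Z_0\|^q\le CA(t),\qquad\mathbb E\|JZ_t-JZ_0\|^{p'}\le CA(t).\tag{2.5}$$
Since $p\le q$, Hölder's inequality and (2.3) yield
$$\big|[\Phi',(P_t-I)g]\big|\le CA(t)^{1/p'}\|g\|_q.\tag{2.6}$$

**Step 2. The case $q<pr$.** Fix $t>0$ with $\eta\le t^{p-1}$, and let $M=\max_{[0,t]}A$. By (2.4), (2.6) and Young's inequality,
$$M\le\eta t+CtM^{1/p'}\le\tfrac12M+Ct^p .$$
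Therefore
$$A(s)\le Ct^p,\quad\forall s\in[0,t].\tag{2.7}$$
For $s\le t$, the relations (2.3)–(2.5) and (2.7) give
$$A_\varphi'(s)\ge\gamma-2\,\mathbb E\|\varphi'(Z_s)-\varphi'(Z_0)\|\ge\gamma-Ct^{p(r-1)/q}.$$
On the other hand, $A_\varphi(t)\le C\,\mathbb E\|Z_t-Z_0\|^r\le CA(t)^{r/q}$. Integrating the previous inequality over $[0,t]$, we find
$$\gamma\le C\,t^{-1}A(t)^{r/q}+Ct^{p(r-1)/q}\quad\text{whenever }\eta\le t^{p-1}.\tag{2.8}$$
So far we have not used (1.3). If $q<pr$, then by (2.7) the right-hand side of (2.8) is at most $Ct^{pr/q-1}+Ct^{p(r-1)/q}$. We choose $t$ so small that this is at most $\delta$, and take $\eta_0=t^{p-1}$.

**Step 3. The case $q=pr$.** Here $p<2$, because $p\le r$ and $q<4$. We show that (2.7) improves at some dyadic time. Consider the ergodic averages
$$g_t=\frac1t(P_t-I)\iota=\frac1t\int_0^tP_sb\,ds .$$
They satisfy $\|g_t\|_q\le2$ and $g_{2t}=\frac12(g_t+P_tg_t)$. Integrating (1.1) with respect to $\mu$, we get
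$$\|g_{2t}\|_q^q+c\|(P_t-I)g_t\|_q^q\le\|g_t\|_q^q .$$
This use of uniform convexity is familiar from the mean ergodic theorem (compare [3]).

Fix $n\ge1$ and put $t_k=2^k4^{-n}$ for $k\ge0$. Assume that $\eta\le t_0^{p-1}$, and set
$$e_k=\|(P_{t_k}-I)g_{t_k}\|_q,\qquad a_k=A(t_k)/t_k^p .$$
Telescoping gives $\sum_ke_k^q\le C$, and (2.7) gives $0\le a_k\le C$. The polynomial identity
$$(z^4-1)-6(z^2-1)+8(z-1)=(z-1)^3(z+3),$$
applied to $P_t$, shows that
$$A(4t)-6A(2t)+8A(t)=-t\big[\Phi',(P_t-I)(P_t+3I)(P_t-I)g_t\big].$$
We take $t=t_k$, apply (2.6) and (2.7), and divide by $t_k^p$. The result is
$$|4^pa_{k+2}-6\cdot2^pa_{k+1}+8a_k|\le Ce_k .$$
Now sum over $0\le k<n$. Shifting the indices changes the sum by a bounded amount, so
$$\big|(2^p-2)(2^p-4)\big|\sum_{k<n}a_k\le C+Cn^{1-1/q}.$$
The coefficient on the left is nonzero because $1<p<2$. Hence $a_k\le Cn^{-1/q}$ for some $k<n$. Since $r/q=1/p$ and $t_k\le2^{-n}$, inequality (2.8) at $t=t_k$ gives
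$$\gamma\le Cn^{-1/(pq)}+C\,2^{-np(r-1)/q}.$$
The constants do not depend on $n$. We choose $n$ so that this is at most $\delta$, and take $\eta_0=4^{-n(p-1)}$. □

Duality now produces the required perturbation.

**Proposition 2.2.** *Let $B,\varphi,\delta,\sigma$ be as in Proposition 2.1. There are a $\delta$-Lipschitz function $v:B\to\mathbb R$ and a mapping $\xi:B\to\delta\mathbb B_*$ such that $u=\varphi+v$ satisfies*
$$u(y)\le u(x)+\langle\varphi'(x)+\xi(x),y-x\rangle+\sigma V(Jx,y),\quad\forall x,y\in B.\tag{2.9}$$

*Proof.* With $k=\sigma D_\Phi-D_\varphi$, inequality (2.9) reads
$$v(y)-v(x)-\langle\xi(x),y-x\rangle\le k(x,y).\tag{2.10}$$
Fix $\epsilon\in(0,1)$ and a finite set $F\subset B$ containing the center $x_0$ of $B$. We claim that (2.10) can be solved on $F$ with $k+\epsilon$ in place of $k$.

As $v:F\to\mathbb R$ and $\xi:F\to\delta\mathbb B_*$ vary, the left-hand sides form a convex set $\mathcal C\subset\mathbb R^{F\times F}$. If the claim is false, then $\mathcal C$ misses the open convex set $\{w:w<k+\epsilon\}$. Separation gives a nonzero $\nu\ge0$ with
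$$\sum_{x,y}\nu(x,y)\big(k(x,y)+\epsilon\big)\le\inf_{w\in\mathcal C}\sum_{x,y}\nu(x,y)w(x,y).$$
Since $v$ is unrestricted and the infimum is finite, $\nu$ is a circulation. The infimum then equals $-\delta\beta(\nu)$. This contradicts (2.2) and proves the claim.

Normalize these solutions by $v(x_0)=0$. Then $|v|\le M:=\delta\operatorname{diam}B+\sup_{B\times B}|k|+1$. Give $\delta\mathbb B_*$ the weak$^*$ topology. The inequalities indexed by $(F,\epsilon)$ define closed subsets of the compact space $([-M,M]\times\delta\mathbb B_*)^B$, and these subsets have the finite intersection property. Any point of their intersection solves (2.10) on $B$.

Finally, $k(x,y)\le C\|y-x\|^p$ on $B$. Dividing the segment $[x,y]$ into $n$ equal parts and adding the inequalities (2.10) gives $v(y)-v(x)\le\delta\|y-x\|+Cn^{1-p}$. Letting $n\to\infty$ shows that $v$ is $\delta$-Lipschitz. □

We need two known results of variational analysis.

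**Proposition 2.3.** *The following hold in every reflexive Banach space.*

1) *(Stegall's principle [20]; see also [8, Section 6.3].) If $h$ is proper, l.s.c. and bounded below on a closed ball, then there are $\ell\in X^*$ of arbitrarily small norm such that $h+\ell$ attains its minimum on that ball.*

2) *([19, Theorems 2.33, 2.34 and 3.57].) Rules (V2), (V3) and (V5) are true with $\partial^F$, $\partial^L$, $N^L$ in place of $\partial^\pi$, $\partial^{L\pi}$, $N^{L\pi}$.*

We can now prove Part 1) of Theorem 1.1.

**Theorem 2.1.** *Let $X$ be $p$-uniformly smooth and $q$-uniformly convex, with an equivalent $r$-uniformly smooth norm, where $p\le r\le2$. If $q\le pr$ and $q<4$, then (V1)–(V6) hold in $X$.*

*Proof.* We begin with (V1). Let $x^*\in\partial^Fg(\bar x)$. After subtracting a continuous affine function from $g$, we may assume that $x^*=0$ and $g(\bar x)=0$. Given $\epsilon\in(0,1)$, choose $R\in(0,\epsilon)$ such that
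$$g(y)\ge-\epsilon\|y-\bar x\|,\quad\forall y\in B:=\bar x+R\mathbb B .$$
Let $|\cdot|$ be an $r$-uniformly smooth norm with $\|\cdot\|\le|\cdot|\le K\|\cdot\|$, and put
$$\varphi(y)=\frac{4\epsilon}R\,|y-\bar x|^2 .$$
On $B$, the derivative $\varphi'$ is $(r-1)$-Hölder continuous and $\|\varphi'\|\le8K^2\epsilon$. Apply Proposition 2.2 with $\delta=\epsilon$, normalizing $v(\bar x)=0$.

The function $g+u$ is l.s.c. and bounded below on $B$. It vanishes at $\bar x$ and is at least $2\epsilon R$ on the boundary of $B$. By Stegall's principle, there is $\ell$ with $\|\ell\|<\epsilon$ such that $g+u+\langle\ell,\cdot-\bar x\rangle$ attains its minimum on $B$ at some point $y$. This minimum is nonpositive. Hence $y$ is an interior point of $B$, and $-\epsilon R\le g(y)\le2\epsilon R$.

Put $y^*=-\varphi'(y)-\xi(y)-\ell$. For $z\in B$, minimality and (2.9) give
$$g(z)-g(y)\ge u(y)-u(z)-\langle\ell,z-y\rangle\ge\langle y^*,z-y\rangle-\sigma V(Jy,z).$$
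Thus $y^*\in\partial^\pi g(y)$, and $\|y^*\|\le(8K^2+2)\epsilon$. This proves (V1).

Rule (V1) and the inclusion $\partial^\pi\subset\partial^F$ imply $\partial^{L\pi}=\partial^L$. Hence (V4) holds, and (V2), (V3), (V5) follow from Part 2) of Proposition 2.3. For (V6), we use the identity
$$V(x^*,y)-V(x^*,x)=V(Jx,y)-2\langle x^*-Jx,y-x\rangle.\tag{2.11}$$
It shows that $(x^*-Jx)/\lambda\in\partial^\pi(f+\psi_S)(x)$ whenever $x\in\pi_S^{f,\lambda}(x^*)$. Rule (V3) then gives (V6). □

In this range, therefore, the minimizers in the V-Moreau envelopes recover the whole limiting subdifferential.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $f$ be l.s.c., bounded below and finite at $x$. Then $\partial^Lf(x)$ is the set of weak limits of sequences $(x_n^*-Jx_n)/\lambda_n$, where*
$$\lambda_n\to0^+,\qquad\pi_X^{f,\lambda_n}(x_n^*)=\{x_n\},\qquad x_n\to x,\qquad f(x_n)\to f(x).$$

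*Proof.* By (2.11), each such quotient belongs to $\partial^\pi f(x_n)$. Conversely, let $y^*\in\partial^\pi f(y)$, with radius $\delta$ in (1.2). The convex function $V(Jy,\cdot)$ vanishes at $y$ and is bounded away from zero on the sphere $\|z-y\|=\delta$. Hence $V(Jy,z)\ge c\|z-y\|$ for $\|z-y\|\ge\delta$. As $f$ is bounded below, the subgradient inequality holds on all of $X$ once $\sigma$ is large enough. By (2.11), $\pi_X^{f,\lambda}(Jy+\lambda y^*)=\{y\}$ for all $\lambda<1/(2\sigma)$. The conclusion follows from $\partial^{L\pi}f=\partial^Lf$. □

## 3. Main results on the failure of V-proximal calculus

All our counterexamples rest on the following obstruction.

**Lemma 3.1.** *Let $X$ be uniformly smooth, $S\subset X$ closed, and $b:S\to X$ continuous. Assume that:*

1) *$\langle x^*,b(x)\rangle\le0$ for all $x\in S$ and $x^*\in N^\pi(S;x)$;*

2) *some convex $C^1$ function $f:X\to\mathbb R$ attains its minimum over $S$ at a point $\bar x$ with $\langle f'(\bar x),b(\bar x)\rangle<0$.*

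*Then each of (V1)–(V6) fails in $X$.*

*Proof.* By 2), the functional $\xi=-f'(\bar x)$ belongs to $N^F(S;\bar x)\subset N^L(S;\bar x)\subset N^C(S;\bar x)$. Weakly convergent sequences are bounded and $b$ is continuous, so 1) gives
$$N^{L\pi}(S;\bar x)\subset\{x^*:\langle x^*,b(\bar x)\rangle\le0\}.$$
This closed half-space does not contain $\xi$. Hence (V1), (V4) and (V5) fail.

Next, $\partial^\pi f(y)\subset\{f'(y)\}$ for every $y$. The point $\bar x$ minimizes $f+\psi_S$ and belongs to $\pi_S^{f,\lambda}(J\bar x)$. Thus each of (V2), (V3) and (V6) would imply $\xi\in N^{L\pi}(S;\bar x)$. □

The next two lemmas allow us to prescribe the duality mapping on a set while controlling both power types.

**Lemma 3.2.** *Let $s\ge2$, and let $(M_n)$ be a finite or countable family of uniformly equivalent norms with $\rho_{M_n}(t)\le L_nt^p$. If $w_n>0$, $\sum w_n=1$ and $\sum w_nL_n<\infty$, then $M=(\sum w_nM_n^s)^{1/s}$ is $p$-uniformly smooth.*

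*Proof.* Let $M(x)=1$ and $M(h)=t\le1$. The numbers $M_n(x)$ lie in a fixed compact subinterval of $(0,\infty)$. Taylor's formula for $u\mapsto u^s$ gives
$$M_n(x\pm h)^s\le M_n(x)^s+sM_n(x)^{s-1}\big(M_n(x\pm h)-M_n(x)\big)+Ct^2 .$$
Hence $M_n(x+h)^s+M_n(x-h)^s\le2M_n(x)^s+C(L_n+1)t^p$. Summing with the weights $w_n$ and using $s(u-1)\le u^s-1$, we obtain $M(x+h)+M(x-h)-2\le Ct^p$. □

**Lemma 3.3.** *Let $(X,|\cdot|)$ be $q$-uniformly convex. Let $(z_i,j_i)_{i\in I}$ be a bounded family in $X\times X^*$ such that*
$$\langle j_i,z_i\rangle=1,\qquad1-|\langle j_i,z_k\rangle|\ge c\min_\pm|z_k\pm z_i|^q,\quad\forall i,k\in I.\tag{3.1}$$

1) *There is an equivalent $q$-uniformly convex norm $N$ with $N(z_i)=N_*(j_i)=1$ for all $i$.*

2) *Suppose also that $|\cdot|$ is $p$-uniformly smooth and that $|a_i|=|j_i|_*=\langle j_i,a_i\rangle=1$ for some $a_i\in X$. For $\epsilon\in(0,1)$, define a norm on $X$ through its dual by*
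$$\|\xi\|_*^{p'}=(1-\epsilon)|\xi|_*^{p'}+\epsilon N_*(\xi)^{p'}.$$
*This norm is $p$-uniformly smooth and $q$-uniformly convex. The points $x_i=(1-\epsilon)a_i+\epsilon z_i$ satisfy $\|x_i\|=1$ and $Jx_i=j_i$.*

*Proof.* **(1)** Put $R_ix=x-\langle j_i,x\rangle z_i$. For $\theta>0$, define
$$N_i(x)^q=|\langle j_i,x\rangle|^q+\theta|R_ix|^q,\qquad N=\sup_iN_i .$$
The norms $N_i$ are uniformly equivalent to $|\cdot|$. Applying (1.1) in $\mathbb R$ and in $(X,|\cdot|)$ gives
$$N_i\Big(\frac{x+y}2\Big)^q+c|x-y|^q\le\frac{N(x)^q+N(y)^q}2,$$
with $c$ independent of $i$. Taking the supremum shows that $N$ is $q$-uniformly convex.

Since $R_iz_i=0$, we have $|R_iz_k|\le C\min_\pm|z_k\pm z_i|$. For small $\theta$, (3.1) therefore gives $N(z_k)\le1$ for all $k$. Also $N_*(j_i)\le1$ by construction. Both are equalities because $\langle j_i,z_i\rangle=1$.

**(2)** The norm $|\cdot|_*$ satisfies (1.1) with exponent $p'$, and $N_*^{p'}$ is convex. Hence $\|\cdot\|_*$ is $p'$-uniformly convex. Both $|\cdot|_*$ and $N_*$ are $q'$-uniformly smooth, and so is $\|\cdot\|_*$ by Lemma 3.2 with $s=p'$. Duality gives the stated power types. Finally,
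$$\langle\xi,x_i\rangle\le(1-\epsilon)|\xi|_*+\epsilon N_*(\xi)\le\|\xi\|_*,\quad\forall\xi\in X^*.$$
Thus $\|x_i\|\le1$, while $\|j_i\|_*=\langle j_i,x_i\rangle=1$. □

Our set $S$ will be the image of an infinitely branching tree. Advancing along a branch for a time $h$ will move a point by a distance of order $h^{1/r}$, at a $V$-cost of only $o(h)$. In the weak limit over the branches, only a displacement $hb+o(h)$ will remain, and this forces Condition 1) of Lemma 3.1.

Let $\Omega$ be the countable set of finitely supported functions $\omega:\mathbb Q\to\mathbb N_0=\{0,1,\dots\}$. For $s\in\mathbb R$, write $\omega|s=\omega\mathbf 1_{(-\infty,s)}$. Put
$$\mathcal T=\{(t,\omega)\in\mathbb Q\times\Omega:\omega=\omega|t\},\qquad X=L^r(\mathbb R\times\Omega;\ell^r(\mathbb N_0)),$$
with Lebesgue measure on $\mathbb R$ and counting measure on $\Omega$. With its usual norm $\|\cdot\|_r$, the space $X$ is isometric to $L^r[0,1]$.

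Let $K_r=L^r((0,\infty);\ell^r(\mathbb N_0))$, and let $T_h\kappa=\kappa(\cdot+h)$ for $h\ge0$. Denote by $W_r$ the Sobolev space of those $\kappa\in K_r$ whose derivative $\dot\kappa$ belongs to $K_r$. Every $\kappa\in W_r$ is bounded and continuous on $[0,\infty)$, and
$$\|T_h\kappa-T_{h'}\kappa\|_r\le|h-h'|\,\|\dot\kappa\|_r,\qquad T_h\kappa=\kappa+h\dot\kappa+o(h)\ \text{ in }K_r.\tag{3.2}$$

For $\tau=(t,\omega)\in\mathcal T$, define a linear isometry $U_\tau:K_r\to X$ by
$$U_\tau\kappa(s,\tilde\omega)=\begin{cases}\kappa(t-s),&\text{if }s<t\text{ and }\tilde\omega=\omega|s,\\0,&\text{otherwise.}\end{cases}$$
The same formula defines an isometry from $K_{r'}$ into $X^*$. This is a weighted form of the usual embedding of a tree by indicator functions of paths.

Given $\tau=(t,\omega)$ and $\tau'=(t',\omega')$, let $m$ be the largest $s\le\min\{t,t'\}$ with $\omega|s=\omega'|s$. Put
$$h=t-m,\qquad h'=t'-m,\qquad d(\tau,\tau')=\min\{1,\max\{h,h'\}\}.$$
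The two paths coincide up to time $m$ and are disjoint afterwards. Hence
$$\langle U_\tau\kappa^*,U_{\tau'}\kappa\rangle=\langle T_h\kappa^*,T_{h'}\kappa\rangle,\tag{3.3}$$
$$\|U_\tau\kappa-U_{\tau'}\kappa\|_r^r=\|\kappa\mathbf 1_{(0,h)}\|_r^r+\|\kappa\mathbf 1_{(0,h')}\|_r^r+\|T_h\kappa-T_{h'}\kappa\|_r^r.\tag{3.4}$$
For fixed $\kappa\in K_r$, the expression (3.4) tends to zero uniformly as $d(\tau,\tau')\to0$. If $\kappa\in W_r$ and $\kappa(0)\ne0$, then (3.2) and (3.4) give
$$c\,d(\tau,\tau')\le\|U_\tau\kappa-U_{\tau'}\kappa\|_r^r\le C\,d(\tau,\tau').\tag{3.5}$$

The failure of (1.3) is used only in the following proposition.

**Proposition 3.1.** *Let $1<p\le r\le2\le q<\infty$, and assume that (1.3) fails. There are $p$-uniformly smooth and 2-uniformly convex norms $|\cdot|$ on $X$, arbitrarily close to $\|\cdot\|_r$, for each of which there exist $\alpha,\zeta\in W_r$ and $\alpha^*\in K_{r'}$ such that:*

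(a) *$|U_\tau\alpha|=|U_\tau\alpha^*|_*=\langle\alpha^*,\alpha\rangle=\langle\alpha^*,\zeta\rangle=1$ for all $\tau$;*

(b) *$0\le\langle U_\tau\alpha^*,U_{\tau'}\zeta\rangle\le1-c\,d(\tau,\tau')^{q/r}$ for all $\tau,\tau'$;*

(c) *$\alpha(0)=0\ne\zeta(0)$ and $\langle\alpha^*,\dot\alpha\rangle=\langle\alpha^*,\dot\zeta\rangle=0$.*

*Proof.* Either $q>pr$, or $p=r=2$ and $q=4$.

**Case 1: $q>pr$.** Define $\theta>0$ by $\theta+p(1+\theta)=q/r$. Fix a small $w>0$ and put $w_k=w2^{-\theta k}$. Writing $x=(x_k)_{k\ge0}$ for the $\ell^r$-coordinates of $x\in X$, set
$$|x|^p=\|x\|_r^p+\sum_{k\ge1}w_k\|x_k\|_r^p .$$
This norm tends to $\|\cdot\|_r$, uniformly on bounded sets, as $w\to0$. The space $(X,|\cdot|)$ embeds isometrically in $\ell^p(L^r)$, hence in $L^p$. It is therefore $p$-uniformly smooth and 2-uniformly convex.

Choose a nonnegative $C^1$ function $\chi$ with support in $(0,1)$ and $\|\chi\|_r=1$. For $k\ge1$, put
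$$\chi_k(v)=2^{k/r}\chi(2^kv),\qquad c_k=c_0\,2^{-(1+\theta)k}.$$
Define
$$\alpha=(0,c_1\chi_1,c_2\chi_2,\dots),\qquad\zeta=(e^{-v},c_1\chi_1,c_2\chi_2,\dots),$$
where $c_0>0$ is chosen so that $\|\alpha\|_r^p+\sum_{k\ge1}w_kc_k^p=1$. Then $|U_\tau\alpha|=1$. Both $\alpha$ and $\zeta$ lie in $W_r$, because $\sum(2^kc_k)^r<\infty$. Put
$$\alpha^*=(0,\gamma_1\chi_1^{r-1},\gamma_2\chi_2^{r-1},\dots),\qquad\gamma_k=\|\alpha\|_r^{p-r}c_k^{r-1}+w_kc_k^{p-1}.$$
The functional $U_\tau\alpha^*$ is the derivative of $\frac1p|\cdot|^p$ at the unit vector $U_\tau\alpha$, and $\sum_{k\ge1}\gamma_kc_k=1$. This gives (a). Property (c) follows from $\int\chi_k^{r-1}\dot\chi_k=0$.

By (3.3),
$$\langle U_\tau\alpha^*,U_{\tau'}\zeta\rangle=\sum_{k\ge1}\gamma_kc_k\langle T_h\chi_k^{r-1},T_{h'}\chi_k\rangle .$$
Each pairing on the right lies in $[0,1]$, and it vanishes if $2^{-k}\le d:=d(\tau,\tau')$. If $d>0$, the least such $k\ge1$ satisfies $2^{-k}\ge d/2$. For this $k$,
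$$1-\langle U_\tau\alpha^*,U_{\tau'}\zeta\rangle\ge\gamma_kc_k\ge w_kc_k^p=wc_0^p\,2^{-kq/r}\ge c\,d^{q/r}.$$
This proves (b).

**Case 2: $p=r=2$ and $q=4$.** We take $|\cdot|=\|\cdot\|_2$ and use only the coordinate $k=0$. Define on $\mathbb R$
$$\alpha(v)=\sqrt2\sin(\pi v)\mathbf 1_{[0,1]}(v),\qquad G(v)=\big(1-(v-\tfrac12)^2\big)_+,\qquad H(z)=\int_0^1\alpha(v)G(v+z)\,dv .$$
The functions $\alpha$ and $G$ are nonincreasing functions of $|v-\frac12|$. Writing them as superpositions of indicators of intervals centered at $\frac12$, we see that $H$ is a nonincreasing function of $|z|$. Direct expansion gives
$$H(z)=H(0)-z^2\int_0^1\alpha(v)\,dv,\quad\text{for }|z|\le\tfrac12 .$$
On $(0,\infty)$, put $\alpha^*=\alpha$ and $\zeta=G/H(0)$. Then (a) holds. So does (c), because $\int\alpha\dot\alpha=0$ and $H'(0)=0$.

With $z=h'-h$, formula (3.3) gives
$$H(0)\big(1-\langle U_\tau\alpha^*,U_{\tau'}\zeta\rangle\big)=H(0)-H(z)+\int_0^{\min\{1,h\}}\alpha(v)G(v+z)\,dv .$$
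If $|z|\ge\frac14$, the right-hand side is at least $H(0)-H(\frac14)>0$. If $|z|<\frac14$, then $G(v+z)\ge\frac7{16}$ on $[0,1]$, and the right-hand side is at least $c(z^2+\min\{1,h\}^2)$. In both cases it is at least $c\,d(\tau,\tau')^2$. Since all the functions are nonnegative, (b) follows. □

We now prove Part 2) of Theorem 1.1.

**Theorem 3.1.** *Let $1<p\le r\le2\le q<\infty$, with $q>pr$ or $q\ge4$. Then $L^r[0,1]$ has equivalent $p$-uniformly smooth and $q$-uniformly convex norms, arbitrarily close to the usual norm, for which each of (V1)–(V6) fails.*

*Proof.* **Step 1. The norm and the set.** Take the data of Proposition 3.1, and put
$$a_\tau=U_\tau\alpha,\qquad z_\tau=U_\tau\zeta,\qquad j_\tau=U_\tau\alpha^* .$$
Property (b) and (3.5) for $\zeta$ give (3.1). Since $|\cdot|$ is 2-uniformly convex, it is $q$-uniformly convex. Part 2) of Lemma 3.3 therefore provides a $p$-uniformly smooth and $q$-uniformly convex norm $\|\cdot\|$, which is as close to $|\cdot|$ as we wish when $\epsilon$ is small. From now on, $J$ and $V$ refer to this norm.

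With $\kappa=(1-\epsilon)\alpha+\epsilon\zeta$ and $x_\tau=U_\tau\kappa$, we have
$$\|x_\tau\|=1,\qquad Jx_\tau=U_\tau\alpha^*,\qquad\kappa(0)\ne0,\qquad\langle\alpha^*,\kappa\rangle=1,\qquad\langle\alpha^*,\dot\kappa\rangle=0.\tag{3.6}$$
Let $S$ be the closure of $\{x_\tau:\tau\in\mathcal T\}$. It is a subset of the unit sphere. By (3.5) for $\kappa$ and (3.4) for $\dot\kappa$, the mapping $x_\tau\mapsto U_\tau\dot\kappa$ is well defined and uniformly continuous. It extends to a continuous mapping $b:S\to X$.

**Step 2. The V-proximal normals to $S$.** For $\tau=(t,\omega)\in\mathcal T$ and rational $h>0$, consider the points
$$\tau_n=(t+h,\ \omega+n\mathbf 1_{\{t\}})\in\mathcal T,\quad n\ge1 .$$
The function $x_{\tau_n}$ is the sum of $U_\tau T_h\kappa$ and a remainder supported in $[t,t+h]\times\{\omega+n\mathbf 1_{\{t\}}\}$. These remainders are bounded and disjointly supported, so they tend weakly to zero in $L^r$. Together with (3.2), (3.3), (3.5) and (3.6), this gives
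$$x_{\tau_n}\rightharpoonup U_\tau T_h\kappa,\qquad\|x_{\tau_n}-x_\tau\|\le Ch^{1/r},\qquad V(Jx_\tau,x_{\tau_n})=2-2\langle\alpha^*,T_h\kappa\rangle=o(h).$$
Moreover, $U_\tau T_h\kappa=x_\tau+hb(x_\tau)+o(h)$. Both $o(h)$ terms are uniform in $\tau$ and $n$.

Let $x\in S$ and $x^*\in N^\pi(S;x)$, with constants $\sigma,\delta$ in (1.2). If $h$ is small and $\|x_\tau-x\|<\delta/2$, then every $x_{\tau_n}$ lies in $x+\delta\mathbb B$. Therefore
$$\langle x^*,x_{\tau_n}-x\rangle\le\sigma V(Jx,x_{\tau_n})\le\sigma V(Jx_\tau,x_{\tau_n})+2\sigma\|Jx-Jx_\tau\|.$$
Letting $n\to\infty$, we get
$$\langle x^*,x_\tau-x\rangle+h\langle x^*,b(x_\tau)\rangle\le o(h)+2\sigma\|Jx-Jx_\tau\|.$$
Now let $x_\tau\to x$ with $h$ fixed, then divide by $h$ and let $h\to0$. We obtain $\langle x^*,b(x)\rangle\le0$, which is Condition 1) of Lemma 3.1.

**Step 3. The convex function.** Since $\kappa$ is a nonzero element of $K_r$, it is not constant, and so $\dot\kappa\ne0$. As $W_{r'}$ is dense in $K_{r'}$, there is $\kappa^*\in W_{r'}$ with $\langle\kappa^*,\dot\kappa\rangle=1$. Fix $\tau_0\in\mathcal T$, and put $\bar x=x_{\tau_0}$ and $\xi=U_{\tau_0}\kappa^*$. Then $\langle\xi,b(\bar x)\rangle=1$.

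Let $h,h'$ be the parameters of the pair $(\tau_0,\tau)$. By (3.3), (3.2) and (3.5),
$$|\langle\xi,x_\tau-\bar x\rangle|=|\langle T_h\kappa^*,T_{h'}\kappa\rangle-\langle\kappa^*,\kappa\rangle|\le C\,d(\tau_0,\tau)\le M\|x_\tau-\bar x\|_r^r,$$
with $M$ independent of $\tau$. The convex $C^1$ function
$$f(x)=M\|x-\bar x\|_r^r-\langle\xi,x-\bar x\rangle$$
is therefore nonnegative on $S$, and it vanishes at $\bar x$. Since $f'(\bar x)=-\xi$, Condition 2) of Lemma 3.1 holds as well. □

The obstruction also occurs in finite dimensions. We use the symmetric moment curve (see [6]) and an averaging of norms that goes back to Asplund [2] and John and Zizler [16].

**Theorem 3.2.** *There is a $\frac43$-uniformly smooth and 8-uniformly convex norm on $\mathbb R^4$ for which each of (V1)–(V6) fails. The set witnessing the failure is a real analytic closed curve.*

*Proof.* Identify $\mathbb R^4$ and its dual with $\mathbb C^2$, with the real scalar product and the Euclidean norm $|\cdot|$. Put
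$$x(s)=(e^{is},e^{3is}),\qquad j(s)=\big(\tfrac98e^{is},-\tfrac18e^{3is}\big),\qquad S=x(\mathbb R).$$
With $u=\cos h$, we have $\langle j(s),x(s+h)\rangle=\frac32u-\frac12u^3$. Hence
$$1-|\langle j(s),x(s+h)\rangle|=\tfrac12(1-|u|)^2(2+|u|),\tag{3.7}$$
which is comparable to $\operatorname{dist}(h,\pi\mathbb Z)^4$. Both curves are Lipschitz and change sign under $s\mapsto s+\pi$. Thus (3.1) holds with $q=4$, and it also holds with the roles of $x$ and $j$ exchanged. Part 1) of Lemma 3.3 gives 4-uniformly convex norms $N$ on $\mathbb R^4$ and $M$ on its dual such that
$$N(x(s))=N_*(j(s))=M(j(s))=M_*(x(s))=1 .$$
For $n\ge1$, define
$$M_n^4=(1-2^{-n})N_*^4+2^{-n}M^4,\qquad N_n=(M_n)_*,\qquad\|\cdot\|^4=\sum_{n\ge1}2^{-n}N_n^4 .$$
These norms are uniformly equivalent. By (1.1), $\delta_{M_n}(\epsilon)\ge c2^{-n}\epsilon^4$. Part 1) of Proposition 1.1 then gives $\rho_{N_n}(t)\le C2^{n/3}t^{4/3}$. By Lemma 3.2, $\|\cdot\|$ is $\frac43$-uniformly smooth.

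Next, $|N_n^4-N^4|\le C2^{-n}N^4$. Let $\|y\|=\|z\|=1$ and $\epsilon=\|y-z\|>0$. The quantity
$$\tfrac12\big(N_n(y)^4+N_n(z)^4\big)-N_n\big(\tfrac{y+z}2\big)^4$$
is nonnegative for every $n$, and it is at least $c\epsilon^4-C2^{-n}$. Using the least $n\ge1$ with $C2^{-n}\le c\epsilon^4/2$, we find $1-\|\frac{y+z}2\|^4\ge c\epsilon^8$. So $\|\cdot\|$ is 8-uniformly convex.

We have $M_n(j(s))=1$, and $\langle\xi,x(s)\rangle\le\min\{N_*(\xi),M(\xi)\}\le M_n(\xi)$ for all $\xi$. Hence $\|j(s)\|_*\le1$ and $\|x(s)\|\le1$, which implies $Jx(s)=j(s)$. By (3.7),
$$V(Jx(s),x(s+h))=O(h^4)\quad\text{as }h\to0 .$$
If $x^*\in N^\pi(S;x(s))$, adding the inequalities (1.2) at the points $x(s\pm h)$ gives
$$\langle x^*,x(s+h)+x(s-h)-2x(s)\rangle\le O(h^4).$$
Therefore $\langle x^*,\ddot x(s)\rangle\le0$, and Condition 1) of Lemma 3.1 holds with $b(x(s))=\ddot x(s)$.

Finally, let $\bar x=x(0)$ and $\xi=\ddot x(0)=(-1,-9)$. Then
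$$\langle\xi,x(s)-\bar x\rangle=(1-\cos s)+9(1-\cos3s)\le\tfrac92|x(s)-\bar x|^2 .$$
Thus $f(y)=\frac92|y-\bar x|^2-\langle\xi,y-\bar x\rangle$ satisfies Condition 2). □

## 4. Conclusions

Uniform smoothness and convexity of power type ensure that V-proximal subgradients exist densely, but they do not ensure that these subgradients carry all the first-order information. For $p$-uniformly smooth and $q$-uniformly convex spaces with an equivalent $r$-uniformly smooth norm, $p\le r\le2$, the rules (V1)–(V6) are guaranteed exactly when $q\le pr$ and $q<4$. In that range, generalized $(f,\lambda)$-projections recover the limiting subdifferential of every l.s.c. function that is bounded below. Outside it, even a smooth convex function can have a constrained minimizer at which no limiting V-proximal normal balances its gradient.

Theorem 1.1 concerns classes of spaces, and an individual norm outside the range may still satisfy the rules. It remains open to characterize such norms. We also leave open the optimal range in finite dimensions. There, Theorem 2.1 shows that $q\le2p$ and $q<4$ suffice, while Theorem 3.2 shows that some restriction is necessary.

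## References

1. Y. Alber, Generalized projection operators in Banach spaces: properties and applications, *Funct. Differ. Equ.*, **1** (1993), 1–21.
2. E. Asplund, Averaged norms, *Israel J. Math.*, **5** (1967), 227–233.
3. J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, *Ergodic Theory Dynam. Systems*, **35** (2015), 1009–1027.
4. K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geom. Funct. Anal.*, **2** (1992), 137–172.
5. K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115** (1994), 463–482.
6. A. Barvinok, I. Novik, A centrally symmetric version of the cyclic polytope, *Discrete Comput. Geom.*, **39** (2008), 76–99.
7. J. M. Borwein, J. R. Giles, The proximal normal formula in Banach space, *Trans. Amer. Math. Soc.*, **302** (1987), 371–381.
8. J. M. Borwein, Q. J. Zhu, *Techniques of variational analysis*, New York: Springer, 2005.
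9. M. Bounkhel, Calculus rules for V-proximal subdifferentials in smooth Banach spaces, *J. Funct. Spaces*, **2016** (2016).
10. M. Bounkhel, Generalized $(f,\lambda)$-projection operator on closed nonconvex sets and its applications in reflexive smooth Banach spaces, *AIMS Mathematics*, **8** (2023), 29555–29568.
11. M. Bounkhel, V-Moreau envelope of nonconvex functions on smooth Banach spaces, *AIMS Mathematics*, **9** (2024), 28589–28610.
12. M. Bounkhel, R. Al-Yusof, Proximal analysis in reflexive smooth Banach spaces, *Nonlinear Anal.*, **73** (2010), 1921–1939.
13. M. Bounkhel, M. Bachar, Generalized prox-regularity in reflexive Banach spaces, *J. Math. Anal. Appl.*, **475** (2019), 699–729.
14. M. Bounkhel, M. Bachar, V-proximal trustworthy Banach spaces, *J. Funct. Spaces*, **2020** (2020).
15. F. H. Clarke, Y. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth analysis and control theory*, New York: Springer, 1998.
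16. K. John, V. Zizler, A short proof of a version of Asplund's norm averaging theorem, *Proc. Amer. Math. Soc.*, **73** (1979), 277–278.
17. E. Laude, P. Ochs, D. Cremers, Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity, *J. Optim. Theory Appl.*, **184** (2020), 724–761.
18. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces II*, Berlin: Springer, 1979.
19. B. S. Mordukhovich, *Variational analysis and generalized differentiation I: basic theory*, Berlin: Springer, 2006.
20. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.*, **236** (1978), 171–176.
21. Z. Wang, A. Themelis, Bregman level proximal subdifferentials and new characterizations of Bregman proximal operators, 2025, arXiv:2506.07333.
22. Z. B. Xu, G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189–210.
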